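# The Exponent of Approximation Problems in Overlapping Clustering under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Barthélemy and Brucker showed that fitting a quasi-hierarchy to a dissimilarity on $n$ objects is NP-hard. We determine how hard it is. Assume the Satisfiability Hypothesis (SH), that formulas of length $L$ cannot be decided in time $2^{O(L^{1-\varepsilon})}$ for any $\varepsilon>0$. Then no algorithm finds a closest integer-valued quasi-ultrametric in time $2^{O(n^{2-\varepsilon})}$, for any $L_p$ norm with $p$ a positive integer or $\infty$. The same holds for the $(k+2)$-point inequality, for each fixed $k\ge2$ and with or without properness. For finite $p$ it also holds for $k$-ultrametrics and for the $k$-Zahn problem, where the bound is equivalent to SH. The exponent 2 is optimal, whereas hierarchies and pyramids can be fitted in time $2^{O(n\log n)}$. We also prove, without any hypothesis, that there are $2^{\Theta(n^2)}$ quasi-hierarchies on $n$ objects.

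**Résumé:** Sous l'hypothèse de satisfaisabilité de Stearns et Hunt, aucun algorithme ne calcule en temps $2^{O(n^{2-\varepsilon})}$ une quasi-ultramétrique entière la plus proche d'une dissimilarité sur $n$ objets, en norme $L_p$ ($p$ entier ou infini). L'exposant 2 est optimal. Nous établissons aussi, sans hypothèse, que le nombre de quasi-hiérarchies est $2^{\Theta(n^2)}$.

**Keywords:** Exact algorithms; Lower bounds; Quasi-hierarchies; $k$-ultrametrics; Diamond-free editing; Enumeration.

## 1. Introduction

Many clustering methods replace a dissimilarity on $n$ objects by a closest dissimilarity of a prescribed type. The known hardness results concern three families of models.

*Hierarchies.* Fitting an ultrametric is NP-hard for the $L_1$ norm (Křivánek and Morávek 1986) and polynomial for $L_\infty$ (see Chepoi and Fichet 2000).

*Pyramids.* Fitting a strongly Robinson dissimilarity is NP-hard for finite $p$ (Barthélemy and Brucker 2001). Chepoi, Fichet, and Seston (2009) proved that fitting Robinson structures is NP-hard for $p=\infty$.

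*Weak hierarchies.* For finite $p$, Barthélemy and Brucker (2001) proved NP-hardness for quasi-ultrametrics, for $k$-ultrametrics, and for proper dissimilarities satisfying the $(k+2)$-point inequality. They left open the nonproper case and the case $p=\infty$. Their proofs go through a graph editing problem, $k$-Zahn, which for $k=2$ is diamond-free editing. Aravind, Sandeep, and Sivadasan (2017) give reductions for such editing problems in which the number of edits grows only linearly.

NP-hardness does not distinguish these families. Pyramids, for instance, can be fitted in time $2^{O(n\log n)}$. Can weak hierarchies be fitted comparably fast?

Define the *exponent* of a problem as the infimum of the $\alpha\ge0$ for which it is solvable in time $2^{O(n^\alpha)}$. Here and below, factors polynomial in the input length are omitted. This is the power index of Stearns and Hunt (1990), measured in the number of objects. We use their *Satisfiability Hypothesis*:

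**SH:** For no $\varepsilon>0$ can a deterministic algorithm decide the satisfiability of CNF formulas of length $L$ in time $2^{O(L^{1-\varepsilon})}$.

SH is weaker than the Exponential Time Hypothesis, whose refutation was recently announced (OpenAI 2026). The announced algorithms do not contradict SH (MIT Hardness Group et al. 2026; Molter 2026).

Table 1 answers the question in the negative. Its upper bounds are unconditional.

**Table 1.** Exponents under SH, for integer-valued fits and fixed $k\ge2$. The main results are in bold.

| Model | $p<\infty$ | $p=\infty$ |
|---|---|---|
| ultrametrics | 1 | 0 |
| strongly Robinson dissimilarities | 1 | at most 1 |
| $k$-ultrametrics | **2** | 0 |
| quasi-ultrametrics | **2** | **2** |
| $(k+2)$-point inequality, proper or not | **2** | **2** |

The earlier reductions known to us for these problems spend at least one object on each variable or vertex of the source instance, so they cannot give an exponent above 1. Ours encode a formula of length $L$ on $O(L^{1/2+\varepsilon})$ objects. They also establish NP-hardness for the $(k+2)$-point inequality in both cases left open by Barthélemy and Brucker.

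The main tool combines the permutation routing of Beneš (1965) with the construction of Behrend (1946) and Ruzsa and Szemerédi (1978). That construction has been used to pack cliques in kernelization lower bounds (Dell and van Melkebeek 2014) and chains of cliques in bootstrap percolation (Balogh et al. 2019). Here we must pack gadgets that are connected in an arbitrary pattern. Kowalik and Socała (2018) obtained a quadratic exponent for list edge coloring by other means.

Section 2 recalls the models. Section 3 proves the lower bounds. Section 4 counts quasi-hierarchies, completes Table 1, and shows that SH is necessary for the bound on $k$-Zahn.

## 2. Clustering Models

### 2.1 Class Models

A *clustering system* $\mathcal K$ on a finite set $X$ is a family of nonempty subsets, called *clusters*, which contains $X$ and the singletons and is closed under nonempty intersection. We write $\mathrm{cl}(S)$ for the smallest cluster containing a nonempty set $S$.

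The system is a *hierarchy* if any two clusters are nested or disjoint. It is a *pseudo-hierarchy*, or pyramid, if its clusters are intervals of some linear order. It is a *quasi-hierarchy* if the intersection of any three clusters equals the intersection of two of them (Bandelt and Dress 1989; Diatta and Fichet 1994). An equivalent condition is:

(W) Among any three points, one lies in the closure of the other two.

By (W), each cluster is the closure of at most two points. A quasi-hierarchy is therefore determined by the relation $z\in\mathrm{cl}(x,y)$. Its *trace* on $U\subseteq X$, formed by the nonempty sets $C\cap U$, is a quasi-hierarchy with closure $\mathrm{cl}(S)\cap U$.

An *index* is an integer function $f$ on $\mathcal K$ that vanishes on singletons and increases strictly with inclusion.

### 2.2 Distance Models

A *dissimilarity* is a symmetric nonnegative function $\delta$ on $X\times X$ that vanishes on the diagonal. It is *proper* if it vanishes nowhere else. As in Barthélemy and Brucker (2001), values are integers unless we say otherwise.

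We call $\delta$ a *$k$-ultrametric* if, in every set of $k+2$ points, the largest value is attained at least twice (Jardine and Sibson 1971). For $k\ge2$, such a $\delta$ satisfies the *$(k+2)$-point inequality*: for all points $u,v$ and every set $A$ of $k$ points,
$$\max_{x\in A}\delta(u,x)\le\mathrm{diam}_\delta(A)\quad\Longrightarrow\quad\delta(u,v)\le\mathrm{diam}_\delta(A\cup\{v\}).$$
The implication is trivial unless $u,v$ are distinct and outside $A$. A proper dissimilarity satisfying it for $k=2$ is a *quasi-ultrametric*.

The formula $\delta(x,y)=f(\mathrm{cl}(x,y))$ defines a bijection from indexed quasi-hierarchies to quasi-ultrametrics. Hierarchies correspond to ultrametrics, and pseudo-hierarchies to strongly Robinson dissimilarities (Diatta and Fichet 1994; Barthélemy and Brucker 2001, Theorem 1).

### 2.3 Graph Models

The *graphical dissimilarity* of a graph equals 1 on edges and 2 on the other pairs. Let $K^-$ be the complete graph on $k+2$ vertices with one edge removed. A graphical dissimilarity is a $k$-ultrametric if and only if its graph has no induced $K^-$.

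A graph is *subcubic* if its degrees are at most 3. We write $\tau(F)$ for the minimum size of a vertex cover of $F$, and $[m]=\{1,\dots,m\}$.

## 3. A Quadratic Exponent for Weak Hierarchical Clustering

### 3.1 Preliminary Remark

A graph of bounded degree on $N$ vertices has $O(N)$ edges, and there is room for that many edges on about $\sqrt N$ points. The obstructions in our models are built from triangles. We will therefore identify points, taking care that no edges merge and no triangle is created.

A map $\varphi$ from the vertices of a graph $\Gamma$ onto a set $X$ is a *folding* if:

(F1) adjacent vertices have distinct images, and distinct edges have distinct images;

(F2) every triangle of the image graph $\varphi(\Gamma)$ is the image of a triangle of $\Gamma$.

A folding of $\Gamma$ is also a folding of each spanning subgraph $G$, because each edge of the image has only one preimage.

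**Lemma 1.** *Let $\varphi$ be a folding of $G$. Every subgraph of $\varphi(G)$ that is a clique with at least three vertices, or a copy of $K^-$ with $k\ge2$, is the image of an isomorphic subgraph of $G$.*

*Proof:* Each edge has a unique preimage. If two edges at a vertex $P$ lie in a triangle, then by (F2) their preimages have the same end above $P$. In the subgraphs considered, every vertex has a connected neighborhood. Hence the preimages of all edges at $P$ have the same end above $P$. □

### 3.2 Problems and Source Instances

Let $\mathcal D$ be a class of dissimilarities, and let $p$ be a positive integer or $\infty$.

NAME: $[\mathcal D]_p$.
INSTANCE: A dissimilarity $d$ on $n$ points, an integer $q$.
QUESTION: Is there $\delta\in\mathcal D$ with $\sum_{\{x,y\}}|d(x,y)-\delta(x,y)|^p\le q$ (for $p=\infty$, with $\|d-\delta\|_\infty\le q$)?

NAME: $k$-Zahn.
INSTANCE: A graph on $n$ vertices, an integer $q$.
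QUESTION: Can at most $q$ additions and deletions of edges produce a graph with no induced $K^-$?

We consider four classes:

- $\mathcal R$, the strongly Robinson dissimilarities;
- $\mathcal U_k$, the proper $k$-ultrametrics;
- $\mathcal Q_k$, the proper dissimilarities satisfying the $(k+2)$-point inequality;
- $\mathcal Q_k^0$, all dissimilarities satisfying that inequality.

We use two classical reductions. A CNF formula of length $L$ can be transformed in polynomial time into an equivalent vertex cover instance on a subcubic graph with $O(L)$ vertices (Garey, Johnson, and Stockmeyer 1976). It can also be transformed into an equisatisfiable formula with $O(L)$ variables and clauses, in which each clause has at most three literals, on distinct variables, and each variable occurs at most three times (Tovey 1984).

### 3.3 Folding a Subdivided Graph

The first step is the classical routing lemma (see Beneš 1965).

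**Lemma 2.** *Let $\Sigma$ be a finite set and $\pi$ a permutation of $\Sigma^t$. There are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2t-1}=\pi$ such that $\pi_{i-1}(z)$ and $\pi_i(z)$ always differ in at most one coordinate. They can be found in time polynomial in $t$ and $|\Sigma|^t$.*

*Proof:* The case $t=1$ is trivial. For $t>1$, let $z'$ denote $z$ without its first coordinate. Form a bipartite multigraph on two copies of $\Sigma^{t-1}$, with an edge from $z'$ to $\pi(z)'$ for each $z$. It is $|\Sigma|$-regular, so it splits into perfect matchings indexed by $\Sigma$.

First change the first coordinate of each $z$ to the index of its matching. Next route the permutation given by each matching in $2t-3$ steps, by induction. Finally give the first coordinate its required value. □

For $t\ge2$, let $F_t$ be obtained from $F$ by replacing each edge with a path of $2t-1$ edges. This graph has no triangle. Let $F_t[h]$ have vertex set $V(F_t)\times[h]$, two distinct points being adjacent when their first components are equal or adjacent. We say that $(w,i)$ lies *above* $w$.

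**Theorem 1.** *Fix $t\ge2$ and $h\ge1$. For a subcubic graph $F$ with $N$ vertices, a folding of $F_t[h]$ onto $O(N^{1/2+10/t})$ points can be computed in polynomial time.*

*Proof:* Put $\Gamma=F_t[h]$, $m=\lceil N^{1/(2t^2)}\rceil$ and $\Sigma=[m]^t\times[m]^t$. Then $N\le|\Sigma^t|=O(N)$.

*Addresses.* Give the vertices of $F$ distinct addresses $\lambda(v)\in\Sigma^t$. Split the edges of $F$ greedily into five matchings and orient them. For each matching, choose a permutation $\pi$ sending the address of each tail to that of its head, and apply Lemma 2. On the path replacing an edge with tail $u$, give the $i$-th vertex the address $\pi_i(\lambda(u))$.

Each address is used by at most $10t$ vertices of $F_t$, and adjacent vertices have addresses differing in at most one coordinate. Each point of $\Gamma$ inherits the address of the vertex below it. We write the $j$-th coordinate of its address as $\lambda_j(v)=(x_j(v),y_j(v))$.

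*Colors.* Greedily choose $c:V(\Gamma)\to[\kappa]$, with $\kappa=(10t+4)h$, so that distinct points have different colors whenever they are adjacent or have the same address. A point is then determined by its address and its color.

*The map.* Let $J(v)$ be the set of coordinates in which the address of $v$ differs from that of some neighbor. Let $J^+(v)$ be the union of $J(u)$ over $u=v$ and the neighbors $u$ of $v$. At most nine edges of $F_t$ meet a given closed neighborhood, so $|J^+(v)|\le9$. Define $\varphi(v)$ to be the following record:

1. $c(v)$, $J(v)$ and $J^+(v)$;
2. $\lambda_j(v)$ for each $j\in J^+(v)$;
3. the vector $x_j(v)+c(v)y_j(v)$ and the integer $\|y_j(v)\|_2^2$, for each $j\in[t]$.

The number of possible records is at most
$$\kappa\,4^t\,(m^{2t})^9\,\big(((\kappa+1)m)^t\,tm^2\big)^t=O(m^{t^2+20t})=O(N^{1/2+10/t}).$$

*Proof of (F1).* Adjacent points have different colors, hence different images. Let $uv$ and $u'v'$ be edges with $\varphi(u)=\varphi(u')$ and $\varphi(v)=\varphi(v')$, and fix $j$.

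If $j\in J(u)\cup J(v)$, item 2 records $\lambda_j$ at both ends. Otherwise $\lambda_j$ is constant on each of the two edges. Its value $(x,y)$ is then determined by $x+c(u)y$ and $x+c(v)y$, since $c(u)\ne c(v)$. In both cases $\lambda_j(u)=\lambda_j(u')$ and $\lambda_j(v)=\lambda_j(v')$. As $j$ was arbitrary, $u=u'$ and $v=v'$.

*Proof of (F2).* Let $e_1,e_2,e_3$ be edges whose images form a triangle, with indices read modulo 3. Its $i$-th corner is the common image of an end $v_i$ of $e_i$ and an end $v_i'$ of $e_{i+1}$. The colors $c_1,c_2,c_3$ of the corners are distinct. It suffices to prove that $\lambda_j(v_i)=\lambda_j(v_i')$ for all $i$ and $j$, since then $v_i=v_i'$.

Suppose that $j$ belongs to the set $J$ recorded at some corner. Each other corner has a preimage adjacent to a preimage of this one. Thus $j$ belongs to the set $J^+$ at all three corners, and item 2 gives the equalities.

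Otherwise $\lambda_j$ has a constant value $(\xi_i,\eta_i)$ on each $e_i$. By item 3, the three vectors $\eta_i$ have the same norm, and
$$\xi_i+c_i\eta_i=\xi_{i+1}+c_i\eta_{i+1}\qquad(i=1,2,3).$$
Summing gives $\sum_i(c_i-c_{i-1})\eta_i=0$. The coefficients are nonzero and add up to zero, so one $\eta_i$ is a convex combination of the other two with positive weights. On a sphere this forces $\eta_1=\eta_2=\eta_3$. It follows that $\xi_1=\xi_2=\xi_3$. □

### 3.4 Approximations for Finite $p$

**Lemma 3.** *Let $k\ge2$ and let $F$ be subcubic. Put $q_1=|E(F_t)|$ if $k=2$, and $q_1=0$ otherwise. One can construct in polynomial time a spanning subgraph $G$ of $F_t[3k+3]$ and a family $\mathcal S$ of cliques of $F_t[3k+3]$, each inducing $K^-$ in $G$, such that:*

(i) *any set of pairs that includes a pair from each member of $\mathcal S$ has size at least $q_1+\tau(F_t)$;*

(ii) *deleting some $q_1+\tau(F_t)$ edges of $G$ leaves no copy of $K^-$, induced or not.*

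*Proof:* Points created for a vertex of $F_t$ are placed above it. Points created for an edge are placed above one of its ends. Unused points are isolated in $G$.

*Case $k\ge3$.* For each vertex $v$, create an edge $vv'$. For each edge $uv$, let $S_{uv}$ consist of $u,u',v,v'$ and $k-2$ new points, and join all its pairs except $u'v'$. These sets form $\mathcal S$.

The only pairs that can lie in two members of $\mathcal S$ are the pairs $vv'$. Replace each such pair by $v$, and any other pair of $S_{uv}$ by an end of $uv$. This turns a set as in (i) into a vertex cover, which proves (i).

For (ii), delete $vv'$ for each $v$ in a minimum vertex cover. Since $F_t$ has no triangle, each $(k+1)$-clique of $G$ lies in a member of $\mathcal S$. A copy of $K^-$ consists of two such cliques sharing $k\ge3$ points, whereas distinct members share at most two points. Its vertex set would therefore be a member of $\mathcal S$. But every member now lacks at least two edges.

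*Case $k=2$.* For each vertex $v$, create a triangle $T_v=\{v,v',v''\}$. For each edge $uv$, create two points $r,s$, and join any two terms that are one or two places apart in the sequence
$$u,\ u',\ r,\ s,\ v',\ v.$$
Put into $\mathcal S$ the three sets $T_u\cup\{r\}$, $\{u',r,s,v'\}$ and $T_v\cup\{s\}$. A pair in one of these sets is *private* if it lies in neither $T_u$ nor $T_v$. Different edges of $F_t$ have different private pairs.

Let $R$ be a set as in (i), and let $U$ be the set of vertices $v$ such that $R$ contains a pair of $T_v$. For every edge $uv$, the middle set forces $R$ to contain a private pair. If $u,v\notin U$, the two outer sets are disjoint and force two private pairs. So if $U$ leaves $e$ edges uncovered,
$$|R|\ge|U|+|E(F_t)|+e\ge|E(F_t)|+\tau(F_t).$$

For (ii), delete $vv'$ for each $v$ in a minimum vertex cover. For each edge $uv$, name its ends so that $u$ is in the cover, reversing the sequence if necessary, and delete $sv'$. Of the four triangles $uu'r$, $u'rs$, $rsv'$ and $sv'v$, only $u'rs$ survives. The only other triangles of $G$ are the $T_v$. The surviving triangles are thus edge-disjoint, and no $K^-$ remains. □

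**Theorem 2.** *Fix $k\ge2$ and $\varepsilon>0$. From a subcubic graph $F$ with $N$ vertices, one can compute in polynomial time an integer $q_0$ and a graphical dissimilarity $d$ on $O(N^{1/2+\varepsilon})$ points such that:*

(i) *every dissimilarity satisfying the $(k+2)$-point inequality, proper or not, differs from $d$ on at least $q_0+\tau(F)$ pairs;*

(ii) *some graphical $k$-ultrametric differs from $d$ on exactly $q_0+\tau(F)$ pairs.*

*Proof:* Take $t\ge\max\{2,10/\varepsilon\}$. Subdividing an edge twice increases the vertex cover number by one, so $\tau(F_t)=\tau(F)+(t-1)|E(F)|$. Put $q_0=q_1+(t-1)|E(F)|$. Take $G$ from Lemma 3 and the folding $\varphi$ of $F_t[3k+3]$ from Theorem 1. Let $d$ be the graphical dissimilarity of $\varphi(G)$.

All pairs of a set $S\in\mathcal S$ are edges of $F_t[3k+3]$. By (F1), $\varphi(S)$ therefore induces $K^-$ in $\varphi(G)$. On this set $d$ violates the $(k+2)$-point inequality: take for $u,v$ the missing edge and for $A$ the other points. A dissimilarity satisfying the inequality must then differ from $d$ on a pair of each $\varphi(S)$. Each changed pair is the image of at most one edge of $F_t[3k+3]$, so Lemma 3(i) gives (i).

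Let $G'$ be the graph left by Lemma 3(ii). By Lemma 1, $\varphi(G')$ contains no $K^-$. Its graphical dissimilarity gives (ii). □

Changing an integer value costs at least 1, and each change in (ii) costs exactly 1. Hence, on this instance, $q_0+\tau(F)$ is the common optimum of $k$-Zahn, $[\mathcal U_k]_p$, $[\mathcal Q_k]_p$ and $[\mathcal Q^0_k]_p$, for every finite $p$.

### 3.5 Approximations for $p=\infty$

An edge $xy$ of a triangle $xyz$ is *good* for that triangle if every other common neighbor of $x$ and $y$ is adjacent to $z$. The graphs in which every triangle has a good edge are the hereditary clique-Helly graphs (see Prisner 1993). Dourado et al. (2008) proved their sandwich problem NP-complete. We use a sandwich construction that can be folded.

**Lemma 4.** *Suppose that every triangle of a graph on $X$ has a good edge. Then $X$, the singletons, and the nonempty intersections of maximal cliques form a quasi-hierarchy.*

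*Proof:* If $x,y$ are distinct and nonadjacent, then $\mathrm{cl}(x,y)=X$. If $xy$ is good for $xyz$, every maximal clique containing $x,y$ contains $z$. So (W) holds. □

**Theorem 3.** *Fix integers $k\ge2$ and $M\ge5$, and fix $\varepsilon>0$. From a CNF formula of length $L$, one can compute in polynomial time a dissimilarity $d$ on $O(L^{1/2+\varepsilon})$ points, with values at most $9M$, such that:*

(i) *if the formula is satisfiable, some $\delta\in\mathcal Q_k$ has $\|d-\delta\|_\infty\le M+4$;*

(ii) *otherwise, every $\delta$ satisfying the $(k+2)$-point inequality, even with real values, has $\|d-\delta\|_\infty\ge2M$.*

*Proof:* Put the formula in the form described in Section 3.2. Its variable–clause incidence graph $F$ is subcubic. Take $t\ge\max\{2,10/\varepsilon\}$.

*Options.* Each vertex of $F_t$ receives at most three *options*. Those of a variable are its two truth values, those of a clause are its literals, and those of a subdivision vertex are its two incident edges.

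Each edge of $F_t$ puts one option at each of its ends in *conflict*. At a subdivision vertex, this option is the edge itself. At a clause, it is the literal that the path represents. At a variable, it is the value falsifying that literal.

The inner vertices of a path can choose options without conflict exactly when the designated options at its two ends are not both chosen. Hence the formula is satisfiable if and only if some conflict-free set contains an option of every vertex.

*Suns.* A *sun* has six points $a_1,a_2,a_3,b_1,b_2,b_3$. Its nine *sides* are the pairs $a_ia_j$ and $a_ib_j$ with $i\ne j$. Its three *diagonals* are the pairs $a_ib_i$.

Create disjoint suns for the vertices of $F_t$, and represent the options of each vertex by distinct diagonals of its sun. For each edge of $F_t$, create a sun whose sides $a_2b_1$ and $a_1b_2$ are the two conflicting options, and whose points $a_3,b_3$ are new. A side that is not an option is called *forced*.

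Options are pairwise disjoint, and two suns share at most one option and no further point. Thus a pair that is not an option lies in at most one sun. Place the points in $F_t[12]$ as in Lemma 3, so that each sun is a clique of that graph. Let $\varphi$ be the folding of Theorem 1, with image $X$.

*The dissimilarity.* On $X$, put $d=5M$ on the images of forced pairs, $d=7M$ on the images of options, and $d=9M$ on all other pairs. By (F1) this is well defined, and the image of a diagonal that is not an option has value $9M$. Add a set $\Omega$ of $k-2$ points, with $d=M$ on every pair meeting $\Omega$.

*Proof of (ii).* Suppose that $\delta$ satisfies the inequality and $\|d-\delta\|_\infty<2M$. Then $\delta<3M$ on pairs meeting $\Omega$, and $\delta>3M$ on pairs of $X$. Taking $A=\Omega\cup\{x,y\}$ shows that $\delta$ satisfies the four-point inequality on $X$.

Choose the options whose images have $\delta<7M$. Forced pairs have $\delta<7M$, and diagonals that are not options have $\delta>7M$. In the image of any sun, let $a_ja_l$ be a longest side of the triangle $a_1a_2a_3$, with opposite point $a_i$. The four-point inequality gives
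$$\delta(a_i,b_i)\le\max\{\delta(b_i,a_j),\delta(b_i,a_l),\delta(a_j,a_l)\}.$$
So if all sides of a sun are below $7M$, one of its diagonals is too. For the sun of a vertex, this says that one of its options is chosen. For the sun of an edge, it says that the two conflicting options are not both chosen. The formula is therefore satisfiable.

*Proof of (i).* Choose a conflict-free set containing an option of every vertex. Let $H$ be the graph of forced pairs and chosen options.

Every triangle of $H$ lies in a sun. This is clear if it contains a new point of an edge sun. Otherwise it meets at most two vertex suns, since $F_t$ has no triangle. If it meets two, it lies in the sun of the edge between them. Consequently, all common neighbors of the ends of a forced pair lie in the sun of that pair.

We now find a good edge in each triangle of a sun.

- A triangle through $b_i$ has a forced edge at $b_i$. This edge is good, because the neighbors of $b_i$ in the sun lie in the clique $\{a_1,a_2,a_3\}$.
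- In a vertex sun, some diagonal is chosen, say $a_1b_1$. Then $a_1$ is adjacent to the rest of the sun, so $a_2a_3$ is good for $a_1a_2a_3$.
- In an edge sun, some option is absent, say $a_2b_1$. Then $a_1$ is the only common neighbor of $a_2$ and $a_3$, so $a_2a_3$ is good.

A clique of $H$ with at least three points contains a forced pair. It therefore lies in a sun and has at most four points. By Lemma 1, cliques of $\varphi(H)$ also have at most four points. By (F1) and (F2), the triangles on an edge of $\varphi(H)$ are exactly the images of the triangles on its preimage. Hence every triangle of $\varphi(H)$ has a good edge.

Take the quasi-hierarchy that Lemma 4 associates with $\varphi(H)$. Index it by $f(X)=8M$, and by $f(C)=6M+|C|$ for the other clusters that are not singletons. The resulting quasi-ultrametric $\delta$ lies between $6M+2$ and $6M+4$ on edges of $\varphi(H)$, and equals $8M$ on the other pairs. It is within $M+4$ of $d$.

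Extend $\delta$ by the value $M$ on pairs meeting $\Omega$. The $(k+2)$-point inequality is immediate when $u$ or $v$ is in $\Omega$. Otherwise, the diameter of $A$ is attained by two points of $A\cap X$, and the four-point inequality for these two points gives the conclusion. □

**Corollary 1.** *Fix $k\ge2$. The following problems are NP-hard and, under SH, cannot be solved in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$:*

(a) *$k$-Zahn;*

(b) *$[\mathcal U_k]_p$, $[\mathcal Q_k]_p$ and $[\mathcal Q_k^0]_p$ for finite $p$, even on graphical inputs;*

(c) *$[\mathcal Q_k]_\infty$ and $[\mathcal Q_k^0]_\infty$, and also the approximation of their optimal error within any fixed factor below 2.*

*Proof:* Use Theorem 2 for (a) and (b). Use Theorem 3 for (c), with $M$ so large that $2M/(M+4)$ exceeds the given factor. We may assume $\varepsilon<1$. A formula of length $L$ then yields an instance with $n=O(L^{1/2+\varepsilon/4})$, for which $n^{2-\varepsilon}=O(L^{1-\varepsilon^2/4})$. □

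## 4. Related Problems

### 4.1 The Number of Quasi-hierarchies

Recording $\mathrm{cl}(x,y)$ for every pair bounds the number of quasi-hierarchies by $2^{O(n^3)}$. Recording only the sizes of these clusters, which suffices by the bijection of Section 2.2, gives $2^{O(n^2\log n)}$. We show that a bounded number of bits per pair is enough.

In a quasi-hierarchy, call a triple $(a,y,b)$ of distinct points *critical* if
$$b\in\mathrm{cl}(a,y)\quad\text{and}\quad b\notin\mathrm{cl}\big(\mathrm{cl}(a,y)\setminus\{a,b\}\big).$$
By (W), each ordered pair $(a,y)$ begins at most two critical triples. Let $s(a,b)$ be the number of points $y$ for which $(a,y,b)$ or $(b,y,a)$ is critical. The average of $s(a,b)$ over unordered pairs is then at most 4.

**Lemma 5.** *Let $a,b\notin Y$, and fix the traces on $Y\cup\{a\}$ and $Y\cup\{b\}$. At most $4(s+2)3^s$ quasi-hierarchies on $Y\cup\{a,b\}$ have these traces and satisfy $s(a,b)\le s$.*

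*Proof:* For $y\in Y$, the traces determine $A_y=\mathrm{cl}(a,y)\cap Y$ and $B_y=\mathrm{cl}(b,y)\cap Y$. They also determine whether $b\in\mathrm{cl}(A_y)$ and whether $a\in\mathrm{cl}(B_y)$. Let $Z$ be the set of $y$ for which neither holds. It remains to specify $C=\mathrm{cl}(a,b)\cap Y$ and, for each $y$, the truth of the two statements
$$b\in\mathrm{cl}(a,y),\qquad a\in\mathrm{cl}(b,y).\tag{1}$$

*Choices for $C$.* If $y\in C$, then $A_y\cup B_y\subseteq C$. If $y\notin C$, one of the statements (1) holds by (W), and so $C\subseteq A_y\cup B_y$. Hence, if $C,C'$ are two possible sets and $y\in C'\setminus C$, we have $C\subseteq A_y\cup B_y\subseteq C'$. The possible sets thus form a chain.

Every point of $Z\setminus C$ is counted by $s(a,b)$, so $|Z\setminus C|\le s$. Suppose that $C\subsetneq C'$ give the same value of $|Z\setminus C|$, and take $y\in C'\setminus C$. Then $y\notin Z$, so one of the statements (1) holds in every system with these traces. Every possible set is therefore contained in $A_y\cup B_y\subseteq C'$, and $C'$ is the largest one. This leaves at most $s+2$ choices for $C$.

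*Choices for (1), given $C$.* For $y\in C$, we have $b\in\mathrm{cl}(a,y)$ if and only if $A_y=C$ and $C\cup\{a\}$ is not a cluster. The symmetric statement also holds, so two bits settle all $y\in C$.

Each $y\in Z\setminus C$ allows at most three possibilities.

Finally let $y\notin Z\cup C$, with, say, $b\in\mathrm{cl}(A_y)$. The first statement of (1) is then true. If the second is true as well, then $A_y=B_y$, so $\mathrm{cl}(B_y)$ contains $b$ and $y$, and hence $a$. Conversely, $a\in\mathrm{cl}(B_y)$ implies the second statement. The traces therefore decide both. □

**Theorem 4.** *For $n\ge3$, the number of quasi-hierarchies on $n$ labeled points lies between $2^{\lfloor n^2/4\rfloor}$ and $n!\,2^{17\binom n2}$. They can be listed in time $2^{O(n^2)}$.*

*Proof:* The edges of any bipartite graph, together with $X$ and the singletons, form a quasi-hierarchy. This gives the lower bound.

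For the upper bound, put $P=\binom n2$. Given a quasi-hierarchy and an ordering $x_1,\dots,x_n$, let $s_{ij}$, for $i<j$, be the value of $s(x_i,x_j)$ in the trace on $X_{ij}=\{x_1,\dots,x_i,x_j\}$. For a random ordering, conditionally on the set $X_{ij}$, the pair $\{x_i,x_j\}$ is uniform in that set. So some ordering has $\sum s_{ij}\le4P$. There are at most $\binom{5P}{P}\le2^{5P}$ such sequences $(s_{ij})$.

Fix the ordering and the sequence, and build the traces in order of increasing $i$. The traces on $X_{ij}\setminus\{x_i\}$ and $X_{ij}\setminus\{x_j\}$ are already known. Lemma 5 leaves at most $4(s_{ij}+2)3^{s_{ij}}\le8(9/2)^{s_{ij}}$ choices for the trace on $X_{ij}$. Since $X_{n-1,n}=X$, the total is at most
$$n!\,2^{5P}\,8^P\,(9/2)^{4P}<n!\,2^{17P}.$$

To list the systems, add one point $a$ at a time. For each old point $y$, guess the old cluster $G_y=\mathrm{cl}(a,y)\setminus\{a\}$, and guess whether it remains a cluster. These data determine the extension. Indeed, if $x\notin G_y$ and $y\notin G_x$, then $a\in\mathrm{cl}(x,y)$ by (W). If $x\in G_y$, then $a\in\mathrm{cl}(x,y)$ exactly when the old closure of $\{x,y\}$ is $G_y$ and $G_y$ does not remain a cluster. Each old system thus gives at most $(2n^2)^n$ candidates, and each is tested in polynomial time. □

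### 4.2 Upper Bounds, Hierarchies and Pyramids

**Proposition 1.** *For fixed $k\ge2$ and $p$, including $p=\infty$:*

(i) *$[\mathcal U_1]_p$ and $[\mathcal R]_p$ are solvable in time $2^{O(n\log n)}$;*

(ii) *$[\mathcal Q_2]_p$ is solvable in time $2^{O(n^2)}$;*

(iii) *$[\mathcal U_k]_p$, $[\mathcal Q_k]_p$ and $[\mathcal Q_k^0]_p$ are solvable in time $2^{O(n^2\log n)}$.*

*Proof:* For a fixed clustering system and finite $p$, a best index minimizes a separable convex function of integer variables under difference constraints. The variables may be bounded by $\max d+n$. Bounded separable convex integer programs with a totally unimodular constraint matrix are solvable in polynomial time (Hochbaum and Shanthikumar 1990). For $p=\infty$, the question is just a system of difference constraints. Theorem 4 now gives (ii).

For (i), fix an order in which the clusters are intervals. Let $r_i$ be the largest right end of a cluster with left end $i$, and $l_j$ the smallest left end of a cluster with right end $j$. By closure under intersection, $[i,j]$ is a cluster if and only if $j\le r_i$ and $l_j\le i$. So $n!\,n^{2n}$ candidates include all pseudo-hierarchies and all hierarchies.

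For (iii), enumerate the weak orders on the pairs. The defining inequalities depend only on this order, and the best values for each order are found as above. □

Clearly $k$-Zahn is solvable in time $2^{O(n^2)}$. The zeros in Table 1 are known: one computes the largest $k$-ultrametric below $d+q$ and compares it with $d-q$ (Jardine and Sibson 1971; Chepoi and Fichet 2000). The next statement supplies the remaining entries.

**Proposition 2.** *Under SH, $[\mathcal U_1]_p$ and $[\mathcal R]_p$ have exponent 1 for finite $p$.*

*Proof:* On graphical inputs, truncation at 2 shows that both problems have graphical optimal solutions (for $\mathcal R$, see Barthélemy and Brucker 2001, Lemma 3). For $\mathcal U_1$ we obtain 1-Zahn, to which Komusiewicz and Uhlmann (2012) reduce 3-SAT with linear size.

For $\mathcal R$, the graph of a solution has maximal cliques $C_1,\dots,C_r$, where consecutive cliques share at most one point and the others are disjoint (Barthélemy and Brucker 2001, Lemma 2). With $s_i=|C_i|$, we have $\sum(s_i-1)\le n-1$, with equality only if that graph is connected.

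Let the input graph be triangle-free, with $m$ edges, of which $e_i$ lie in $C_i$. The cost is $m-\sum_i\big(2e_i-\binom{s_i}2\big)$. By Mantel's bound $e_i\le s_i^2/4$, the $i$-th term of the sum is at most $s_i-1$, and strictly less when $s_i\ge3$. Hence cost at most $m-n+1$ is attainable exactly when the input has a Hamiltonian path. The textbook reduction from 3-SAT through directed Hamiltonian path, in which each vertex is then split into a path of three vertices, produces triangle-free graphs of linear size. □

### 4.3 The Hypothesis Is Necessary

We use the sparsification lemma of Impagliazzo, Paturi, and Zane (2001), in the quantitative form of Calabro, Impagliazzo, and Paturi (2006). Fix a clause width $w$. Given $\eta\in(0,1]$ and a $w$-CNF formula on $P$ variables, one can compute in time $2^{\eta P}\mathrm{poly}(P)$ at most $2^{\eta P}$ such formulas on the same variables. Each has at most $(w/\eta)^{O(w)}P$ clauses, and their disjunction is equivalent to the given formula.

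**Theorem 5.** *For each fixed $k\ge2$, the problem $k$-Zahn has exponent 2 if and only if SH holds.*

*Proof:* One direction is Corollary 1. For the other, suppose that satisfiability can be decided in time $2^{O(L^{1-\varepsilon})}$.

Introduce a variable for each of the $P=\binom n2$ pairs. The absence of an induced $K^-$ is expressed by a CNF formula of width $w=\binom{k+2}2$. Sparsify it with $\eta=P^{-\gamma}$. To each resulting formula, add the clauses of a counting circuit of size $O(P\log P)$ which checks that at most $q$ pairs differ from the input graph.

We obtain at most $2^{P^{1-\gamma}}$ formulas, each of length $P^{1+O(w\gamma)}$. For a sufficiently small fixed $\gamma>0$, each is decided in time $2^{O(P^{1-\varepsilon/2})}$. The exponent of $k$-Zahn is then less than 2. □

### 4.4 Some Open Questions

For finite $p$, our lower bound uses the integrality of the fitted values, whereas Theorem 3 does not. We have not determined the exponent for real-valued quasi-ultrametrics and finite $p$. Nor do we know how much time is needed to approximate $k$-Zahn within a large constant factor. Finally, Theorem 4 gives the logarithm of the number of quasi-hierarchies only up to a constant factor, and its asymptotic value remains to be found.

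## References

ARAVIND, N. R., SANDEEP, R. B., and SIVADASAN, N. (2017), "Dichotomy Results on the Hardness of H-free Edge Modification Problems," *SIAM Journal on Discrete Mathematics, 31*, 542–561.

BALOGH, J., KRONENBERG, G., POKROVSKIY, A., and SZABÓ, T. (2019), "The Maximum Length of $K_r$-Bootstrap Percolation," arXiv:1907.04559.

BANDELT, H.-J., and DRESS, A. W. M. (1989), "Weak Hierarchies Associated with Similarity Measures: An Additive Clustering Technique," *Bulletin of Mathematical Biology, 51*, 133–166.

BARTHÉLEMY, J.-P., and BRUCKER, F. (2001), "NP-hard Approximation Problems in Overlapping Clustering," *Journal of Classification, 18*, 159–183.

BEHREND, F. A. (1946), "On Sets of Integers Which Contain No Three Terms in Arithmetical Progression," *Proceedings of the National Academy of Sciences, 32*, 331–332.

BENEŠ, V. E. (1965), *Mathematical Theory of Connecting Networks and Telephone Traffic*, New York: Academic Press.

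CALABRO, C., IMPAGLIAZZO, R., and PATURI, R. (2006), "A Duality between Clause Width and Clause Density for SAT," *IEEE Conference on Computational Complexity*, 252–260.

CHEPOI, V., and FICHET, B. (2000), "$l_\infty$-Approximation via Subdominants," *Journal of Mathematical Psychology, 44*, 600–616.

CHEPOI, V., FICHET, B., and SESTON, M. (2009), "Seriation in the Presence of Errors: NP-Hardness of $l_\infty$-Fitting Robinson Structures to Dissimilarity Matrices," *Journal of Classification, 26*, 279–296.

DELL, H., and VAN MELKEBEEK, D. (2014), "Satisfiability Allows No Nontrivial Sparsification unless the Polynomial-Time Hierarchy Collapses," *Journal of the ACM, 61*, Article 23.

DIATTA, J., and FICHET, B. (1994), "From Apresjan Hierarchies and Bandelt-Dress Weak Hierarchies to Quasi-hierarchies," in *New Approaches in Classification and Data Analysis*, Berlin: Springer, 111–118.

DOURADO, M. C., PETITO, P., TEIXEIRA, R. B., and DE FIGUEIREDO, C. M. H. (2008), "Helly Property, Clique Graphs, Complementary Graph Classes, and Sandwich Problems," *Journal of the Brazilian Computer Society, 14*, 45–52.

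GAREY, M. R., JOHNSON, D. S., and STOCKMEYER, L. (1976), "Some Simplified NP-complete Graph Problems," *Theoretical Computer Science, 1*, 237–267.

HOCHBAUM, D. S., and SHANTHIKUMAR, J. G. (1990), "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *Journal of the ACM, 37*, 843–862.

IMPAGLIAZZO, R., PATURI, R., and ZANE, F. (2001), "Which Problems Have Strongly Exponential Complexity?," *Journal of Computer and System Sciences, 63*, 512–530.

JARDINE, N., and SIBSON, R. (1971), *Mathematical Taxonomy*, London: Wiley.

KOMUSIEWICZ, C., and UHLMANN, J. (2012), "Cluster Editing with Locally Bounded Modifications," *Discrete Applied Mathematics, 160*, 2259–2270.

KOWALIK, Ł., and SOCAŁA, A. (2018), "Tight Lower Bounds for List Edge Coloring," *Scandinavian Symposium and Workshops on Algorithm Theory*.

KŘIVÁNEK, M., and MORÁVEK, J. (1986), "NP-Hard Problems in Hierarchical-tree Clustering," *Acta Informatica, 23*, 311–323.

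MIT HARDNESS GROUP, BRUNNER, J., DEMAINE, E. D., FREI, F., GOMEZ, T., HECHER, M., LI, J., and LYNCH, J. (2026), "ETH is Dead, Long Live SH," arXiv:2611.02650.

MOLTER, H. (2026), "Running-Time Lower Bounds under FPT ≠ W[1]," arXiv:2611.26080.

OPENAI (2026), "The Exponential Time Hypothesis Is False," preprint, github.com/openai/math.

PRISNER, E. (1993), "Hereditary Clique-Helly Graphs," *Journal of Combinatorial Mathematics and Combinatorial Computing, 14*, 216–220.

RUZSA, I. Z., and SZEMERÉDI, E. (1978), "Triple Systems with No Six Points Carrying Three Triangles," *Colloquia Mathematica Societatis János Bolyai, 18*, 939–945.

STEARNS, R. E., and HUNT, H. B., III (1990), "Power Indices and Easier Hard Problems," *Mathematical Systems Theory, 23*, 209–225.

TOVEY, C. A. (1984), "A Simplified NP-complete Satisfiability Problem," *Discrete Applied Mathematics, 8*, 85–89.
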